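# A short convergence proof for distance-based docking of UAVs

Claude

*Autonomous unpublished manuscript*

*Abstract*— We give a short proof of the theorem of Nguyen, Qiu, Cao, Nguyen and Xie that their estimator and saturated controller dock an unmanned aerial vehicle (UAV) at a fixed unknown landmark. The setting is theirs: a discrete-time integrator, exact distance and odometry measurements, an antiperiodic probing signal that spans the space, and the same gain conditions. One triangle inequality reduces docking to convergence of the estimator, and one identity rules out a nonzero limit point of the estimation error. Neither LaSalle's invariance principle nor a case analysis is needed. The original proof tacitly takes the probing amplitude to be continuous in the distance. We ask only that it be bounded away from zero on compact sets of positive distances, and we show by an example that this condition cannot be omitted.

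## I. INTRODUCTION

A UAV without an external positioning system can still measure its own displacement and its distance to a landmark. To reach the landmark from these data, it must move in enough directions to locate it, and yet it must eventually come to rest. Nguyen, Qiu, Cao, Nguyen and Xie [1] reconcile the two demands by combining a gradient estimator with a saturated controller whose probing term fades as the distance decreases. Their main result [1, Theorem IV.1] says that the UAV converges to the landmark.

In this paper we give a simpler proof of that result. The proof in [1] first bounds the estimation error, and then bounds the position by expanding the increment of the squared distance. It next appends the generator of the probing signal to the state, applies the discrete-time LaSalle principle [2], and studies the invariant set in three cases. We retain the first step, which is standard. A triangle inequality then replaces the quadratic expansion, and it also shows that docking follows once the estimation error tends to zero. What remains is to exclude a nonzero limit point of that error, which we do directly along the given trajectory. The proof is self-contained and uses nothing deeper than the Bolzano–Weierstrass theorem.

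Several ingredients come from earlier work. The form of the controller goes back to the continuous-time pursuit law of Fidan, Dasgupta and Anderson [3]. Proposition IV.1 is the textbook analysis of a gradient estimator, and arguing from its conclusions alone is a classical strategy in adaptive control [4], [5]. The idea of comparing the control at two times half a period apart is taken from Case 1 of the proof in [1], as is the observation that at the landmark the control is a multiple of the estimation error. Our contribution is to show that, together with the distance inequality, these two observations make the invariant set and the other cases unnecessary. A least-squares variant of the scheme appears in [6], where boundedness is proved and convergence is left open. The work in [1] was continued in [7] and [8]. We have not examined the proofs in those two texts, and our comparison is with [1], the simplest earlier proof known to us.

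Sections II and III recall the problem and the scheme, and Section IV contains the proof. Section V gives the example concerning the probing amplitude, and Section VI concludes.

Notations: $\|v\|$ is the Euclidean norm of $v\in\mathbf R^m$, and $v'$ is its transpose. Matrix inequalities are between symmetric matrices, in the positive definite order. Time steps are $k=0,1,2,\dots$.

## II. PROBLEM FORMULATION

Let $p_k\in\mathbf R^m$ be the position of the UAV and $p^*$ that of the fixed, unknown landmark. The docking objective is

$$\lim_{k\to\infty}p_k=p^*. \tag{1}$$

With sampling period $T>0$ and speed limit $U>0$, a command $u_k$ is saturated and produces the displacement

$$\phi_k=p_{k+1}-p_k=h_ku_k,\qquad h_k=\frac{TU}{\max\{U,\|u_k\|\}}. \tag{2}$$

Thus $0<h_k\le T$ and $\|\phi_k\|\le TU$. The relative position $q_k=p_k-p^*$ obeys

$$q_{k+1}=q_k+\phi_k. \tag{3}$$

The UAV measures $\phi_k$ and $d_k=\|q_k\|$ exactly.

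## III. THE LOCALIZATION-NAVIGATION SCHEME

This section describes the estimator and the controller of [1].

### A. Adaptive estimator

By (3), the number $\zeta_{k+1}=\frac12(d_{k+1}^2-d_k^2-\|\phi_k\|^2)$, which is available from the measurements, equals $\phi_k'q_k$. The estimate of $q_k$ is updated by

$$\hat q_{k+1}=\hat q_k+\phi_k+\Gamma\phi_k(\zeta_{k+1}-\phi_k'\hat q_k),\qquad 0<\Gamma<\alpha I. \tag{4}$$

Subtracting (3), we find that the error $\tilde q_k=\hat q_k-q_k$ satisfies

$$\tilde q_{k+1}=\tilde q_k-\Gamma\phi_k(\phi_k'\tilde q_k). \tag{5}$$

### B. Bounded controller

The command fed to the saturation (2) is

$$u_k=-\beta\hat q_k+Cf(d_k)\sigma_k=-\beta(q_k+\tilde q_k)+Cf(d_k)\sigma_k. \tag{6}$$

The amplitude $f$ and the probing signal $\sigma_k\in\mathbf R^m$ are subject to two assumptions.

**Assumption III.1.**
1) *$f(0)=0$, and $0<f(d)\le d$ for $d>0$.*
2) *$f$ has a positive lower bound on each compact subset of $(0,\infty)$.*

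**Assumption III.2.** *We have $\|\sigma_k\|\le1$ for all $k$. For some integer $K\ge1$, the vectors $\sigma_0,\dots,\sigma_{K-1}$ span $\mathbf R^m$ and $\sigma_{k+K}=-\sigma_k$ for all $k$.*

**Remark III.1.** Only part 1) of Assumption III.1 is printed in [1]. However, the invariance principle applied there requires a continuous closed-loop map, so $f$ is tacitly continuous. Part 2) follows from part 1) for every continuous $f$, and also for every nondecreasing $f$. With part 1) alone the theorem is false, as Section V shows. In [1] the signal $\sigma_k$ is also required to come from a continuous autonomous system with bounded state, which we do not use.

## IV. CONVERGENCE ANALYSIS

Throughout this section Assumptions III.1 and III.2 hold. As in [1], the gains are positive and satisfy

$$\alpha(TU)^2<2, \tag{7}$$

$$0<C<\beta<1/T. \tag{8}$$

### A. Stability

**Proposition IV.1** (Estimation error). *The estimator satisfies*

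$$\sup_k\|\tilde q_k\|<\infty,\qquad \phi_k'\tilde q_k\to0,\qquad \tilde q_{k+1}-\tilde q_k\to0. \tag{9}$$

*Proof.* Let $V_k=\tilde q_k'\Gamma^{-1}\tilde q_k$. By (5),

$$V_k-V_{k+1}=(2-\phi_k'\Gamma\phi_k)(\phi_k'\tilde q_k)^2\ge\big(2-\alpha(TU)^2\big)(\phi_k'\tilde q_k)^2 .$$

By (7), the nonnegative sequence $V_k$ is nonincreasing. It is therefore bounded and its differences tend to zero, which gives the first two claims. The third follows from (5), since $\phi_k$ is bounded. ∎

**Proposition IV.2** (Position error). *The distances $d_k$ are bounded, and $h=\inf_k h_k>0$. If $\tilde q_k\to0$, then $d_k\to0$.*

*Proof.* Put $\mu=\beta-C$, so that $0<\mu h_k<\beta h_k<1$ by (8). From (2), (3) and (6),

$$q_{k+1}=(1-\beta h_k)q_k+Ch_kf(d_k)\sigma_k-\beta h_k\tilde q_k .$$

Since $\|f(d_k)\sigma_k\|\le d_k$, the triangle inequality gives

$$d_{k+1}\le(1-\mu h_k)d_k+\beta h_k\|\tilde q_k\|. \tag{10}$$

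Choose $M\ge d_0$ such that $\beta\|\tilde q_k\|\le\mu M$ for all $k$. Then (10) gives $d_k\le M$ by induction. Hence $u_k$ is bounded by (6), and $h>0$ by (2).

Now (10) yields $d_{k+1}\le(1-\mu h)d_k+\|\tilde q_k\|$. If $\tilde q_k\to0$, the finite number $L=\limsup d_k$ satisfies $L\le(1-\mu h)L$, so $L=0$. ∎

### B. Convergence

The idea is as follows. While the estimation error lingers near a vector $e\ne0$, the UAV hardly moves in the direction $e$. The probing term must then be small, so the UAV is close to the landmark. But there the command is close to $-\beta e$, which does move the UAV along $e$.

**Theorem IV.1.** *Suppose that Assumptions III.1 and III.2 and conditions (7) and (8) hold. Then, for all initial values $p_0$ and $\hat q_0$, the system (2) with the estimator (4) and the controller (6) satisfies $\tilde q_k\to0$ and $p_k\to p^*$.*

*Proof.* By Proposition IV.2, it suffices to show that the bounded sequence $\tilde q_k$ has no nonzero limit point. Suppose that $e\neq0$ is one, and use the spanning assumption to choose $j$ with $\sigma_j'e\ne0$.

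Take a subsequence of $\tilde q_k$ converging to $e$. Since $\tilde q_{k+1}-\tilde q_k\to0$, shifting its indices by bounded amounts does not change its limit. As $\sigma_k$ has period $2K$, we may therefore assume that $\sigma_k=\sigma_j$ for all its indices $k$. All limits below are taken along these indices.

For each fixed $i\ge0$ we likewise have $\tilde q_{k+i}\to e$. Since $\phi_{k+i}$ is bounded, $\phi_{k+i}'\tilde q_{k+i}\to0$ and $h_{k+i}\ge h>0$, it follows that

$$\phi_{k+i}'e\to0,\qquad u_{k+i}'e=\phi_{k+i}'e/h_{k+i}\to0. \tag{11}$$

Subtracting (6) at time $k+K$ from (6) at time $k$, and using (3) and $\sigma_{k+K}=-\sigma_j$, we obtain

$$C\big[f(d_k)+f(d_{k+K})\big]\sigma_j=u_k-u_{k+K}-\beta\sum_{i=0}^{K-1}\phi_{k+i}-\beta(\tilde q_{k+K}-\tilde q_k). \tag{12}$$

Take the inner product with $e$. Every term on the right tends to zero, by (11) and (9). Since $C\sigma_j'e\ne0$ and $f\ge0$, we get $f(d_k)\to0$. As $d_k$ is bounded, part 2) of Assumption III.1 forces $d_k\to0$. Then (6) gives $u_k\to-\beta e$, so $u_k'e\to-\beta\|e\|^2\ne0$. This contradicts (11). ∎

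**Remark IV.1.** After Proposition IV.1, the estimator enters only through (9), so the proof applies to any estimator with these three properties. An example is the least-squares estimator of $p^*$ with covariance resetting in [6], whose gain matrices satisfy $0<\Gamma_k\le\gamma_1I$. Theorem 1 of [6] states that, if $\gamma_1(TU)^2<2$, its estimation error is bounded and its prediction error tends to zero. With $\hat q_k$ defined as $p_k$ minus the estimate of $p^*$, these are the first two properties in (9). The third follows because each update is the prediction error times a bounded vector. Hence that scheme also docks, provided that $\gamma_1(TU)^2<2$ and that its controller, written in the form (6), satisfies (8) and Assumptions III.1 and III.2.

## V. AN EXAMPLE

This section is not needed for the proof above. It shows that part 2) of Assumption III.1 cannot be deleted, by prescribing a trajectory that does not dock and choosing a discontinuous $f$ that produces it.

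Take $m=1$, $T=U=\Gamma=1$, $\alpha=3/2$, $\beta=1/2$, $C=1/4$ and $\sigma_k=(-1)^k$. Then (7), (8) and Assumption III.2 hold with $K=1$, and $\sigma_k$ is generated by the continuous map $\rho\mapsto-\rho$. With $a_k=2^{-k-3}$, define

$$\phi_k=\sigma_ka_k,\qquad q_k=1-\tfrac23\phi_k,\qquad \tilde q_k=-\prod_{i\ge k}(1-a_i^2)^{-1}.$$

Since $\phi_{k+1}=-\phi_k/2$ and $\tilde q_{k+1}=(1-\phi_k^2)\tilde q_k$, these sequences satisfy (3) and (5).

Write $\tilde q_k=-1-\delta_k$. From $1\ge\prod_{i\ge k}(1-a_i^2)\ge1-\frac43a_k^2$ and $a_k\le\frac18$, we get $0\le\delta_k\le2a_k^2\le a_k/4$. The numbers $d_k=q_k\ge11/12$ are distinct, so we may set

$$f(d_k)=\tfrac83a_k-2\sigma_k\delta_k,$$

and $f(d)=d$ for all other $d\ge0$. Then $0<f(d_k)<4a_k\le\frac12<d_k$, so part 1) of Assumption III.1 holds. The controller (6) gives

$$u_k=\tfrac12\big(\tfrac23\phi_k+\delta_k\big)+\tfrac14\big(\tfrac83\phi_k-2\delta_k\big)=\phi_k,$$

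and $|u_k|<U$, so (2) holds as well. The prescribed sequences are therefore a closed-loop trajectory, and along it $d_k\to1$.

## VI. CONCLUSION

We have reproved the docking theorem of [1] under its original gain conditions, for every admissible amplitude that is bounded away from zero on compact sets of positive distances. This includes all the continuous amplitudes covered by the original argument. Beyond the standard estimator properties (9), the proof consists of the inequality (10) and the identity (12). It gives no rate of convergence, and it does not address measurement noise or a moving landmark.
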